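# Sharp Bounds on the Sensorless Position Ambiguity of Interior Permanent Magnet Synchronous Motors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different rotor motions of an interior permanent magnet synchronous motor may produce the same stator voltages and currents. We determine how many such motions there can be, and how far the rotor must turn to leave only one. The model is the standard unsaturated one, with known electrical parameters and no information on the mechanical subsystem. For every nonzero saliency, unless current and flux are both constant, *at most three* flux trajectories are compatible with the measurements, and three can occur. Now assume $|(L_d-L_q)\mathbf i|\le\kappa\psi_m$ with $\kappa<1$. Then the position is uniquely determined once the rotor has swept more than an explicit electrical angle $\Theta(\kappa)<\min\{4\arcsin\kappa,\pi\}$, and no smaller angle will do. Under the same current bound, an observer made of first-order filters and a scalar minimization attains this threshold. Persistent excitation of the regressor used in earlier designs does not exclude even the threefold ambiguity.

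## 1 Introduction

In a sensorless drive the rotor position is inferred from the stator voltages and currents. For surface-mount permanent magnet synchronous motors the problem is well understood. The flux lies on a known circle, any movement of the rotor determines it, and simple convergent observers are available [3,4].

For the interior motor (IPMSM) the circle becomes a curve whose shape depends on the current. Ortega, Yi, Vukosavic, Nam and Choi [1] proposed a gradient observer based on a perturbed linear regression. They assume that the saliency is small and that the regressor $\Phi$ is persistently exciting (PE). A variant with unrestricted adaptation gain is given in [2], and other designs for salient machines appear in [5,6]. In [1] the PE condition may be met either by turning the rotor or by varying the current. Both act on the flux, so one may mask the other. This leads to the question studied here:

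*When the measured signals vary, how many rotor motions can explain them, and how far can the rotor turn without being identified?*

Local observability conditions for the IPMSM are given in [7]. Indistinguishable trajectories were studied for induction motors in [8]. For surface-mount motors with unknown resistance, their number is bounded by six in [9], under a nondegeneracy condition. The closest work is that of Li, Nahid-Mobarakeh and Emadi [10], who show that the IPMSM is not globally observable and that at most four speed–position pairs are indistinguishable. Four is also the number allowed by the voltage equation at a single instant; see Section 2.

We prove that, unless current and flux are constant, the sharp bound on the number of flux trajectories is *three*. This holds on any time interval, however short, for any saliency, and with the mechanical motion left completely free. Under a uniform version of the small saliency assumption of [1], we then compute the exact rotor travel beyond which the motion is unique. We are not aware of an earlier result of this kind. The same angle is the threshold for the existence of a globally convergent position observer.

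Section 2 presents the model and Section 3 the algebraic lemma behind the bound of three. The main results are in Section 4. Section 5 relates them to the PE condition, Section 6 gives the observer, and Section 7 concludes.

**Nomenclature.** Vectors in the stationary frame are identified with complex numbers, with $j^2=-1$ and $\langle f,g\rangle:=\mathrm{Re}(f\bar g)$.

| Symbol | Meaning |
|---|---|
| $\mathbf v,\mathbf i,\lambda$ | Stator voltage, current and flux |
| $\theta$, $w:=e^{j\theta}$ | Electrical rotor angle and its unit vector |
| $R$, $\psi_m>0$ | Stator resistance and magnet flux |
| $L_d,L_q$ | $d$- and $q$-axis inductances |
| $L_0$, $L_s$ | $L_d-L_q\ne0$ and $(L_d+L_q)/2$ |
| $\mathbf x:=\lambda-L_q\mathbf i$ | Active flux [11] |
| $p$ | The operator $d/dt$ |

## 2 Model of the IPMSM and Compatible Motions

In complex notation the model of [1] is
$$
\dot\lambda=\mathbf v-R\mathbf i,\qquad 
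\lambda=\Lambda(\theta,\mathbf i):=L_s\mathbf i+\tfrac{L_0}{2}e^{2j\theta}\,\bar{\mathbf i}+\psi_me^{j\theta}. \tag{1}
$$
Let $\mathbf v,\mathbf i$ be continuous on an interval. A *compatible motion* is a solution $(\lambda,\theta)$ of (1) with $\theta$ real and continuous. Angles that differ by a multiple of $2\pi$ are identified. The *swing* of a motion on an interval is $\sup\theta-\inf\theta$. As in [1], no mechanical equation is imposed, since every smooth $\theta$ is produced by some load torque.

The fluxes of two compatible motions differ by a constant. With
$$
z:=\frac{\lambda-L_s\mathbf i}{\psi_m},\qquad a:=\frac{L_0\bar{\mathbf i}}{2\psi_m},
$$
the second equation in (1) becomes
$$
z=w+aw^2. \tag{2}
$$
For differentiable signals, eliminating the speed from the derivative of (2) gives $\langle\dot z-\dot aw^2,\,w+2aw^2\rangle=0$. This is a trigonometric equation of degree two with measurable coefficients. It has four roots, for instance, when $\dot z=\overline{\dot a}$ and $\dot a\bar a$ is not real. A bound of three therefore cannot be obtained by counting its roots.

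The next assumption is used only where stated.

**Assumption 1.** $|L_0\mathbf i|\le\kappa\psi_m$, that is $|2a|\le\kappa$, for some $\kappa\in(0,1)$.

Eliminating $\theta$ from (1) gives the classical equation of a limaçon, $P(\lambda,\mathbf i)=0$, where
$$
P(\mu,\mathbf i):=\langle\mu-L_q\mathbf i,\,\mu-L_d\mathbf i\rangle^2-\psi_m^2|\mu-L_q\mathbf i|^2. \tag{3}
$$

**Lemma 1.**

(a) $P(\Lambda(\theta,\mathbf i),\mathbf i)=0$. If $\mathbf x\neq0$, then $\lambda$ and $\mathbf i$ determine $\theta$.

(b) Under Assumption 1, $|\mathbf x|\ge(1-\kappa)\psi_m$ and
$$
(1-\kappa)\psi_m|e^{j\vartheta}-e^{j\theta}|\le|\Lambda(\vartheta,\mathbf i)-\Lambda(\theta,\mathbf i)|\le4\psi_m. \tag{4}
$$

(c) Under Assumption 1, let $\mu,\mathbf i$ be continuous on an interval, with $P(\mu,\mathbf i)\equiv0$ and $\mu\ne L_q\mathbf i$ at one instant. Then $\mu=\Lambda(\vartheta,\mathbf i)$ for a continuous $\vartheta$.

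**Proof.** The relation $\lambda=\Lambda(\theta,\mathbf i)$ reads $\mathbf x=rw$, with $r:=\psi_m+L_0\langle\mathbf i,w\rangle$. Equivalently,
$$
\mathbf x\in\mathbb Rw,\qquad\langle\lambda-L_d\mathbf i,w\rangle=\psi_m. \tag{5}
$$
This implies $P=0$. Conversely, if $P=0$ and $\mathbf x\ne0$, exactly one of $w=\pm\mathbf x/|\mathbf x|$ satisfies (5). This proves (a).

Under Assumption 1 we have $r\ge(1-\kappa)\psi_m$. Inequality (4) follows from the factorization $(\hat w-w)[1+a(\hat w+w)]$ of the difference of two values of (2).

In (c), at each instant $|\mu-L_q\mathbf i|$ is either zero or at least $(1-\kappa)\psi_m$. By continuity it is never zero, and we take for $\vartheta$ a continuous argument of $\mu-L_q\mathbf i$. ∎

## 3 An Algebraic Property of the IPMSM

The next lemma says that four points with fixed differences cannot stay on the curve (2) while it moves and deforms. We prove it by examining the poles of the complexified motion, an idea familiar from the theory of linkages [12].

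**Lemma 2.** Let $\eta_1,\dots,\eta_4\in\mathbb C$ be distinct. There are only finitely many $(z,a)\in\mathbb C^2$ for which the equations
$$
z+\eta_k=w_k+aw_k^2,\qquad k=1,\dots,4, \tag{6}
$$
have a solution with all $|w_k|=1$.

**Proof.** Put $u_k:=1/w_k$. Conjugating (6) gives
$$
\zeta+\bar\eta_k=u_k+bu_k^2,\qquad k=1,\dots,4, \tag{7}
$$
with $\zeta=\bar z$ and $b=\bar a$. We now regard $z,\zeta,a,b\in\mathbb C$ and $w_k\in\mathbb C\setminus\{0\}$ as independent unknowns.

If the lemma fails, the algebraic set (6), (7) is infinite and so contains an irreducible curve. On the smooth completion of this curve, which is a compact connected Riemann surface, the unknowns are meromorphic functions, not all constant. We shall use the fact that a meromorphic function without poles is constant.

With $\eta_{kl}:=\eta_k-\eta_l$, subtraction gives
$$
\eta_{kl}=(w_k-w_l)[1+a(w_k+w_l)], \tag{8}
$$
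$$
\bar\eta_{kl}=u_k-u_l+b(u_k^2-u_l^2). \tag{9}
$$
In particular, the $w_k$ are distinct functions.

*At most two of the $w_k$ are constant.* Indeed, among three distinct constants, two have different squares. Then (6) and (7) make $z,a,\zeta,b$ constant, and hence the fourth $w_k$ as well.

*Step 1. The points $\eta_k$ are not collinear.* Suppose they are. We may translate them, absorbing the shift in $z,\zeta$. We may also multiply $z,b,w_k,\eta_k$ by a unit complex number and $\zeta,a$ by its conjugate. So we may assume that all $\eta_k$ are real. Put $r_k:=1+aw_k+bu_k$. From (6) and (7),
$$
z+b+\eta_k=r_kw_k,\qquad \zeta+a+\eta_k=r_ku_k,\qquad (z+\eta_k)(\zeta+\eta_k)-ab=r_k.
$$
Hence the monic quadratics
$$
q_1(s):=(s+z)(s+\zeta)-ab,\qquad q_2(s):=(s+z+b)(s+\zeta+a)
$$
satisfy $q_1^2-q_2=\prod_k(s-\eta_k)$. Comparing the coefficients of $s^3$ and $s^2$ shows that $q_1$ has constant coefficients. Then so does $q_2$, and therefore $z+b$ and $\zeta+a$ are constant. For at least three indices $\zeta+a+\eta_k\ne0$, and for these $w_k^2=(z+b+\eta_k)/(\zeta+a+\eta_k)$ is constant. This is a contradiction.

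*Step 2. The four $w_k$ have no common pole.* Suppose they do, and take all limits at that point. Write $k\sim l$ if $w_k/w_l\to1$. If $k\not\sim l$, then $w_k-w_l\to\infty$, and (8) gives
$$
a(w_k+w_l)\to-1. \tag{10}
$$
Assume that there is more than one equivalence class. Choose $l$ in a smallest class and two indices $k,m$ outside it. If $k\not\sim m$, then (10) holds for all three pairs. In that case $aw_k$ and $aw_m$ both tend to $-1/2$, which contradicts $k\not\sim m$. So $k\sim m$, and
$$
\frac{u_k^2-u_l^2}{u_m^2-u_l^2}
=\frac{w_k+w_l}{w_m+w_l}\cdot\frac{w_k-w_l}{w_m-w_l}\cdot\frac{w_m^2}{w_k^2}\to1.
$$
Here the first factor tends to one by (10), and the other two because $k\sim m\not\sim l$. But by (9) the limit is $\bar\eta_{kl}/\bar\eta_{ml}\ne1$. Thus there is a single class.

By (9), $b\not\equiv0$. By (7), $bu_k^2=\zeta+t_k$, where the $t_k:=\bar\eta_k-u_k$ have distinct finite limits. The ratios of the $bu_k^2$ tend to one, so $\varepsilon:=1/\zeta\to0$. The four germs $w_k(1+\varepsilon t_k)^{1/2}$ have the same square $b\varepsilon$, and their ratios tend to one. They are therefore all equal to one germ $W$. Hence
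$$
w_k=W\big(1-\tfrac12\varepsilon\sigma_k\big),\qquad \sigma_k=t_k-\tfrac34\varepsilon t_k^2+O(\varepsilon^2).
$$
Substituting in (6) gives
$$
\eta_k=c_0+c_1\sigma_k+c_2\sigma_k^2, \tag{11}
$$
where $c_0:=W+aW^2-z$, $c_1:=-\tfrac12\varepsilon W-\varepsilon aW^2$ and $c_2:=\tfrac14\varepsilon^2aW^2$.

The $\sigma_k$ tend to the distinct numbers $\bar\eta_k$. By interpolation, the $c_n$ have finite limits $c_n^0$, and
$$
\eta_k=c_0^0+c_1^0\bar\eta_k+c_2^0\bar\eta_k^2. \tag{12}
$$
If $c_2^0=0$, the ratio $\eta_{kl}/\bar\eta_{kl}$ is the same for all pairs, so the points are collinear. Hence $c_2^0\ne0$.

Now $\varepsilon^2W=-2\varepsilon c_1-8c_2\to-8c_2^0\neq0$, so $u_k=O(\varepsilon^2)$. Equation (11) becomes
$$
\eta_k=c_0+c_1\bar\eta_k+\big(c_2-\tfrac34\varepsilon c_1\big)\bar\eta_k^2-\tfrac32\varepsilon c_2\bar\eta_k^3+O(\varepsilon^2).
$$
Take the third divided difference at the nodes $\bar\eta_1,\dots,\bar\eta_4$. By (12) the left side gives zero. We obtain $\varepsilon c_2=O(\varepsilon^2)$, which contradicts $c_2^0\ne0$.

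*Step 3. No two $w_k$ have a common pole or a common zero. The function $a$ is nonconstant and vanishes at every pole of every $w_k$.* At a pole of $w_k$, some $w_l$ is finite by Step 2. Then (8) gives $a(w_k+w_l)\to-1$, so $a\not\equiv0$ and $a\to0$. Some $w_k$ has a pole, so $a$ is nonconstant.

If a second function $w_m$ had a pole at the same point, (9) for the pair $k,m$ would give $b\to\infty$. However, (9) for the pair $l,k$ reads
$$
\bar\eta_{lk}w_l^2=w_l-u_kw_l^2+b(1-u_k^2w_l^2),
$$
which shows that $b$ is finite. So there are no common poles. Exchanging the roles of (6) and (7) excludes common zeros.

*Step 4. The poles of $a$.* By Step 3, $a$ has a pole, and all $w_k$ are finite at each of its poles. There (8) gives $w_k^2-w_l^2\to0$. Thus $w_k\to\pm w_0$ for all $k$, and $w_0\neq0$ because there are no common zeros.

If $w_k$ and $w_l$ have the same limit, then $a(w_k^2-w_l^2)\to\eta_{kl}$ and $b(u_k^2-u_l^2)\to\bar\eta_{kl}$. Consequently
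$$
\bar\eta_{kl}/\eta_{kl}=-w_0^{-4}\lim(b/a).
$$
Therefore, *at a given pole of $a$, the differences $\eta_{kl}$ of all pairs with equal limits are parallel.*

Call $k$ and $l$ *joined* if $w_k,w_l$ have the same limit at some pole of $a$. Suppose they are not joined, and let $g:=(w_k+w_l)/(w_k-w_l)$. At a pole of $g$ we would have $w_k/w_l\to1$. By Step 3 the two functions would then have the same finite limit, and (8) would force $a\to\infty$, so $k,l$ would be joined. Hence $g$ is constant, and it vanishes at the poles of $a$. With (8),
$$
k,l\text{ not joined}\quad\Longrightarrow\quad w_k\equiv-w_l\equiv\eta_{kl}/2. \tag{13}
$$

*Step 5. Conclusion.* Suppose first that three of the points, say $\eta_1,\eta_2,\eta_3$, lie on a line. By Step 1, $\eta_4$ is off that line. At each pole of $a$, two of $w_1,w_2,w_3$ have the same limit. By Step 4, index 4 is therefore joined to no other index. Then (13) gives $w_1\equiv-w_4\equiv w_2$, which is impossible.

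Suppose next that no three of the points are collinear. Then each pole of $a$ splits the indices into two pairs with parallel differences. The three possible pairings cannot all be parallel: two parallel pairings define a parallelogram, and the third consists of its diagonals. So one pairing never occurs. Applying (13) to both of its pairs makes all four $w_k$ constant, which is again impossible. ∎

## 4 Main Results

### 4.1 The number of compatible motions

If $\mathbf i$ is constant and $\mathbf v=R\mathbf i$, every constant angle is compatible. We call such signals *static*.

**Proposition 1.** Consider the IPMSM (1) with continuous, non-static signals on an interval.

(a) There are at most three compatible flux trajectories. Consequently there are at most three compatible motions whose active flux never vanishes, and under Assumption 1 there are at most three in all.

(b) For every $\kappa\in(0,1)$, there are smooth periodic non-static signals that satisfy Assumption 1 and have exactly three compatible motions.

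**Proof.** Four compatible fluxes have the form $\lambda+\psi_m\eta_k$, with distinct constants $\eta_k$. By Lemma 2 the continuous signal $(z,a)$ then takes finitely many values, so it is constant. Since $L_0\ne0$, the signals are static. The remaining claims of (a) follow from Lemma 1.

For (b), let $\chi(t)=\chi_0\sin\omega t$ with $\omega>0$, and set
$$
L_0\mathbf i=\psi_m\big[-\tan\chi+j(1-\sec\chi)\big]. \tag{14}
$$
Assumption 1 holds if $\chi_0>0$ is small. Using $\mathbf x=(\psi_m+L_0\langle\mathbf i,w\rangle)w$, we find:

| $\theta$ | $\mathbf x/\psi_m$ |
|---|---|
| $0$ | $1-\tan\chi$ |
| $\pi$ | $-1-\tan\chi$ |
| $\pi/2+\chi$ | $j-\tan\chi$ |

The three fluxes differ by constants, so they give the same voltage $\mathbf v=\dot\lambda+R\mathbf i$. ∎

### 4.2 The swing that removes the ambiguity

For $\vartheta\in(0,\pi/2]$ define
$$
K(\vartheta):=\min_{s>0}F(\vartheta,s),\qquad
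F(\vartheta,s):=\sqrt{\big(s^{-2}+\sin^2\vartheta\big)\big(\tan^2\tfrac\vartheta2+(s-1)^2\big)}.
$$
The function $F$ is strictly increasing in $\vartheta$. It tends to infinity as $s\to0$ or $s\to\infty$, locally uniformly in $\vartheta$. Hence the minimum is attained, and $K$ is continuous and strictly increasing. Also $K(\pi/2)>1$. Dropping $\sin^2\vartheta$ gives a lower bound and taking $s=1$ gives an upper bound:
$$
\sin\tfrac\vartheta2<K(\vartheta)\le\tan\tfrac\vartheta2\,\sqrt{1+\sin^2\vartheta}. \tag{15}
$$
For $\kappa\in(0,1)$ put
$$
\delta:=\arcsin\kappa,\qquad\beta:=K^{-1}(\kappa),\qquad
\boxed{\ \Theta(\kappa):=2\max\{\delta,\beta\}.\ }
$$
Then $\beta<\min\{2\delta,\pi/2\}$, and with (15),
$$
\Theta(\kappa)<\min\{4\arcsin\kappa,\ \pi\},\qquad\Theta(\kappa)=4\kappa+O(\kappa^3).
$$

**Proposition 2.** Consider the IPMSM (1) under Assumption 1.

(a) If there are two distinct compatible motions on an interval, each has swing at most $\Theta(\kappa)$. More precisely, the swing is at most $2\beta$ if the two angles differ by $\pi$ at some instant, and less than $2\delta$ otherwise.

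(b) For every $\Theta'<\Theta(\kappa)$ and $T>0$, there are smooth $T$-periodic signals that satisfy Assumption 1 and have two distinct smooth $T$-periodic compatible motions, both with swing at least $\Theta'$.

**Proof.** Let $w,\hat w$ be the unit vectors of the two motions. Their fluxes differ by a constant, which is nonzero by (4). After a rotation of the frame,
$$
(w-\hat w)[1+a(w+\hat w)]=2E \tag{16}
$$
for a constant $E>0$. The proof of (a) uses only (16) and continuity.

Since $\hat w\ne w$, we can write $\hat w=-we^{-2j\varphi}$ with a continuous $\varphi\in(-\pi/2,\pi/2)$. Equation (16) is then equivalent to
$$
E(1+j\tan\varphi)=w\big(1+2jawe^{-j\varphi}\sin\varphi\big). \tag{17}
$$
Comparing arguments, and shifting $\theta$ by a fixed multiple of $2\pi$, we get $|\theta-\varphi|\le\arcsin(\kappa|\sin\varphi|)$. So $\theta$ has the sign of $\varphi$, and $|\theta|<\pi$. Moreover,
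$$
|E(1+j\tan\varphi)-e^{j\theta}|=|2a||\sin\varphi|\le\kappa|\sin\varphi|. \tag{18}
$$
The two angles differ by $\pi$ exactly when $\varphi=0$, and this forces $E=1$.

*Case 1: $E=1$.* Taking the real part in (18) gives $\cos\theta\ge1-\kappa$, so $|\theta|<\pi/2$. When $\varphi\ne0$, put $s:=\tan\varphi/\sin\theta>0$. The equality in (18) becomes $|2a|=F(|\theta|,s)$. Hence $|\theta|\le\beta$ at all times, and the swing is at most $2\beta$. If $\varphi$ never vanishes, $\theta$ keeps its sign and the swing is at most $\beta<2\delta$.

If $E\ne1$, then $\varphi$ never vanishes. After complex conjugation if necessary, $\varphi>0$ and $\theta\in(0,\pi)$. Fix $\varphi_0\in[0,\pi/2)$ and write $S=\sin\varphi_0$, $C=\cos\varphi_0$. The function $\tau/\sqrt{1+\tau^2}$ is concave for $\tau\ge0$, and its tangent at $\tau=\tan\varphi_0$ gives
$$
\sin\varphi\le S^3+C^3\tan\varphi.
$$
Let $\gamma\in(0,\pi/2)$ satisfy $E\sin\gamma\ge\kappa C^3$. Project the vector on the left of (18) onto the unit vectors $\pm\cos\gamma+j\sin\gamma$. The terms in $\tan\varphi$ can then be dropped, leaving
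$$
\cos(\theta-\gamma)\ge E\cos\gamma-\kappa S^3,\qquad
\cos(\theta+\gamma)\le E\cos\gamma+\kappa S^3. \tag{19}
$$

*Case 2: $E>1$.* Take $\varphi_0=0$ and $\gamma=\delta$. The first inequality in (19) gives $|\theta-\delta|\le\arccos(E\cos\delta)<\delta$. So the swing is less than $2\delta$.

*Case 3: $E<1$.* For $\gamma\in(0,\delta)$ let $\nu:=\delta-\gamma$, and define $\varphi_0$ by
$$
\kappa C^2=\sin\gamma\cos\nu,\qquad\kappa S^2=\cos\gamma\sin\nu.
$$
This is consistent because $\sin(\gamma+\nu)=\kappa$. As $\gamma$ goes from $0$ to $\delta$, the product $C\cos\nu$ goes continuously from $0$ to $1$. Choose $\gamma$ so that $C\cos\nu=E$. Then $E\sin\gamma=\kappa C^3$, and
$$
E\cos\gamma\mp\kappa S^3=\cos\gamma\cos(\varphi_0\pm\nu).
$$
With $H(\tau):=\arccos(\cos\gamma\cos\tau)$ and $\theta\in(0,\pi)$, the inequalities (19) yield
$$
H(\varphi_0-\nu)-\gamma\le\theta\le H(\varphi_0+\nu)+\gamma.
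$$
Since $|H'|\le\cos\gamma<1$, the swing is at most $2\gamma+2\nu\cos\gamma<2\delta$. This proves (a).

For (b), note that any smooth periodic solution $(w,\hat w,a)$ of (16) gives two distinct compatible motions, with $\mathbf v:=\dot\lambda+R\mathbf i$. The period can be set by rescaling time.

Suppose $\Theta'<2\delta$, and choose $\delta'>0$ with $\Theta'/2<\delta'<\delta$. Let $\theta$ oscillate over $[\pi/2-\delta',\pi/2+\delta']$, set $\tan\varphi=\sin\theta/E$, and solve (17) for $a$. As $E\to0$ we have, uniformly,
$$
\varphi\to\pi/2,\qquad|2a|=\frac{|E-\cos\theta|}{\sin\varphi}\to|\cos\theta|\le\sin\delta'<\kappa.
$$
The second angle $\theta+\pi-2\varphi$ tends to $\theta$. So for small $E$, Assumption 1 holds and both swings exceed $\Theta'$.

It remains to attain $2\beta$. Take $E=1$, let $s$ minimize $F(\beta,\cdot)$, and set $\tan\varphi=s\sin\theta$ for $|\theta|\le\beta$. Then (17) holds if
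$$
2jaw^2e^{-j\varphi}=\sqrt{s^{-2}+\sin^2\theta}\,\big[\tan\tfrac\theta2+j(s-1)\big].
$$
This defines $a$ as a smooth function of $\theta$, with $|2a|=F(|\theta|,s)\le\kappa$. Let $\theta$ run from $0$ to $\beta$, then to $-\beta$, and back to $0$. The resulting loop starts and ends at $(w,\hat w)=(1,-1)$, where (16) holds for every $a$.

The map $(w,\hat w,a)\mapsto(-\hat w,-w,-a)$ preserves (16). It gives a second loop, in which the other rotor sweeps $2\beta$. Join the two loops by moving $a$ along a segment while $(w,\hat w)=(1,-1)$, and use a time parameterization that is flat at the junctions. Both motions are then smooth and periodic, with swing $2\beta$. ∎

As an illustration, take the two motors in Table 1 of [1] with $|\mathbf i|\le5$ A. Then $\kappa\approx0.134$ and $\kappa\approx0.045$, and swings of 31 and 11 electrical degrees, respectively, guarantee uniqueness. This holds for every continuous speed profile and current waveform within the limit.

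The current bound cannot simply be dropped. For $\kappa>1$, take $L_0\mathbf i=\kappa\psi_me^{j\omega t}$ and $\theta=\omega t\pm\arccos(-1/\kappa)$. Both motions have $\mathbf x\equiv0$, so they are compatible with the same signals, and their swing is unbounded.

## 5 The Persistence of Excitation Condition

Up to exponentially decaying terms, the regressor of [1,2] is
$$
\Phi=2\psi_m\frac{\alpha p}{p+\alpha}[z],\qquad\alpha>0.
$$
It is PE if $\int_t^{t+T}\langle n,\Phi\rangle^2ds$ has a positive lower bound over all $t\ge0$ and unit vectors $n$, for some $T>0$. At standstill, [1] obtains this property by injecting a probing current. What such a current reveals depends on the curve it traces.

**Proposition 3.** Consider the IPMSM (1) under Assumption 1, with the rotor at rest.

(a) With $\theta=0$ and the current (14), $\Phi$ is PE for every $\alpha>0$, and there are three compatible motions.

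(b) If the current traces an arc of a nondegenerate ellipse, the compatible angles are exactly $\theta$ and $\theta+\pi$.

**Proof.** (a) Here $z=1+a$ is periodic and traces an arc of a hyperbola, so it is not contained in a line. The filter annihilates only the mean of a periodic signal. Hence no component $\langle n,\Phi\rangle$ of the periodic steady state vanishes identically, and $\Phi$ is PE. The three motions were given in Proposition 1.

(b) Rotate the frame so that $\theta=0$, and write $L_0\mathbf i=\psi_m(h_1+jh_2)$. A compatible flux has the form $\lambda+\psi_m(\xi-1)$, with $\xi=\xi_1+j\xi_2$ constant. The equation $P=0$ becomes
$$
(|\xi|^2+\xi_1h_1-\xi_2h_2)^2-(\xi_1+h_1)^2-\xi_2^2=0.
$$
This polynomial in $(h_1,h_2)$ vanishes on an elliptic arc, so it is a constant multiple of the equation of the ellipse. Its quadratic part $(\xi_1h_1-\xi_2h_2)^2-h_1^2$ is not definite, so the multiple is zero. This forces $\xi=\pm1$. These two values correspond to $\theta=0$ and $\theta=\pi$. ∎

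**Caveat.** The polarity ambiguity between $\theta$ and $\theta+\pi$ is classical [13]. Part (a) shows that PE of $\Phi$ does not determine the angle even modulo $\pi$. All three motions satisfy the assumptions of [1, Proposition 1] and [2, Proposition 1], and an observer receives the same inputs from each. Those convergence statements therefore need an additional hypothesis. Their proofs take $\alpha$ small relative to the PE constants of $\Phi$, but these constants themselves depend on $\alpha$.

## 6 An Observer that Attains the Threshold

We filter the square of the constraint (3). The construction combines the exponentially weighted criterion of [14] with the idea, used in [9], of following linear filters by a scalar minimization.

Expand $P(\mu,\mathbf i)^2=\sum_{m,n=0}^4\Pi_{mn}(\mathbf i)\mu^m\bar\mu^n$ and put $\mathbf e:=\mathbf v-R\mathbf i$. For $\alpha>0$ the observer is
$$
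\begin{aligned}
\dot J_{mn}&=-\alpha J_{mn}-(m+1)\,\mathbf e\,J_{m+1,n}-(n+1)\,\bar{\mathbf e}\,J_{m,n+1}+\alpha\Pi_{mn}(\mathbf i),\\
J(\mu,t)&:=\sum_{m,n=0}^4J_{mn}(t)\mu^m\bar\mu^n,\\
\hat\theta(t)&\in\arg\min_\vartheta J\big(\Lambda(\vartheta,\mathbf i(t)),t\big).
\end{aligned} \tag{20}
$$
Here $(J_{mn})$ is a Hermitian $5\times5$ matrix, and $J_{5,n}=J_{m,5}=0$. The function to be minimized is a trigonometric polynomial of degree at most eight.

**Proposition 4.** Consider the IPMSM (1) under Assumption 1, and the observer (20) with any $\alpha>0$.

(a) If $J(\cdot,0)=0$, the minimizers at time $t>0$ are exactly the final angles of the motions compatible on $[0,t]$. There are at most three unless the signals are static. Once the swing on $[0,t]$ exceeds $\Theta(\kappa)$, we have $\hat\theta(t)=\theta(t)$.

(b) Let $\mathbf i$ and $\theta$ be uniformly continuous. Suppose the swing on every interval of length $T$ is at least some $\Theta'>\Theta(\kappa)$. Then for every initial condition there is $M>0$ such that
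$$
|e^{j\hat\theta(t)}-e^{j\theta(t)}|\le Me^{-\alpha t},\qquad t\ge0.
$$

(c) If instead $\Theta'<\Theta(\kappa)$, no estimator driven by $\mathbf v,\mathbf i$ converges to $\theta$ for all motions that satisfy the other conditions of (b).

**Proof.** The filter equations say that $\partial_tJ+\langle\nabla_\mu J,\mathbf e\rangle=-\alpha J+\alpha P^2$. Since $\dot\lambda=\mathbf e$, for every constant $\eta$ we have
$$
J(\lambda(t)+\eta,t)=e^{-\alpha t}J(\lambda(0)+\eta,0)+\alpha\int_0^te^{-\alpha(t-s)}P(\lambda(s)+\eta,\mathbf i(s))^2ds. \tag{21}
$$

(a) The minimum is zero. An angle $\vartheta$ attains it if and only if $P(\lambda+\eta,\mathbf i)\equiv0$ on $[0,t]$, where $\eta=\Lambda(\vartheta,\mathbf i(t))-\lambda(t)$. The claims follow from Lemma 1 and Propositions 1 and 2.

(b) We first show that there is $\rho>0$ such that
$$
\int_{t-T}^tP(\lambda(s)+\eta,\mathbf i(s))^2ds\ge\rho|\eta|^2 \tag{22}
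$$
for all $t\ge T$ and all $\eta$ of the form $\Lambda(\vartheta,\mathbf i(t))-\lambda(t)$.

Otherwise there are $t_k$ and $\eta_k\ne0$ of this form for which the integral is $o(|\eta_k|^2)$. Shift the windows to $[0,T]$, and shift the angles by multiples of $2\pi$ so that they stay bounded. By the Arzelà–Ascoli theorem and (4), along a subsequence the currents and angles converge uniformly and $\eta_k\to\eta_*$. The limits $\mathbf i_*,\theta_*$ satisfy Assumption 1, and $\theta_*$ has swing at least $\Theta'$. Put $\lambda_*:=\Lambda(\theta_*,\mathbf i_*)$.

If $\eta_*\ne0$, then $P(\lambda_*+\eta_*,\mathbf i_*)\equiv0$, and $\lambda_*(T)+\eta_*$ is a value of $\Lambda(\cdot,\mathbf i_*(T))$. Lemma 1(c) gives a second continuous angle with constant flux offset $\eta_*$. The proof of Proposition 2(a) then bounds the swing by $\Theta(\kappa)$, a contradiction.

If $\eta_*=0$, we may assume that $\eta_k/|\eta_k|$ tends to a unit vector $n$. Dividing the integral by $|\eta_k|^2$ and passing to the limit gives $\langle n,\nabla_\mu P(\lambda_*,\mathbf i_*)\rangle\equiv0$. From (2), (3) and (5),
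$$
\nabla_\mu P(\lambda,\mathbf i)=2r\psi_m^2\,w(1+2aw),
$$
which never vanishes. Its direction is therefore constant, that is, $\theta_*+\mathrm{Arg}(1+2a_*w_*)$ is constant. The second term lies in $[-\delta,\delta]$, so the swing is at most $2\delta\le\Theta(\kappa)$. This contradiction proves (22).

Now let $\eta=\Lambda(\hat\theta(t),\mathbf i(t))-\lambda(t)$, with $t\ge T$. By minimality, $J(\lambda(t)+\eta,t)\le J(\lambda(t),t)$. Then (21) and (22) give
$$
\alpha\rho e^{-\alpha T}|\eta|^2\le e^{-\alpha t}\big[J(\lambda(0),0)-J(\lambda(0)+\eta,0)\big]\le M_0e^{-\alpha t}|\eta|,
$$
where $M_0$ is a Lipschitz constant of $J(\cdot,0)$ on the disc of radius $4\psi_m$ about $\lambda(0)$. The claim follows from (4), after enlarging $M$ to cover $[0,T]$.

(c) The two periodic motions of Proposition 2(b) both satisfy the conditions and have the same signals. By (16) their angles stay a positive distance apart, so no estimate converges to both. ∎

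## 7 Concluding Remarks and Future Research

For the unsaturated IPMSM with known electrical parameters, non-static measurements leave at most three flux trajectories. Under Assumption 1, a swing larger than $\Theta(\kappa)$ leaves a single motion. Both bounds are sharp. For small saliency the required travel is about $4|L_0|\sup|\mathbf i|/\psi_m$ electrical radians, and it tends to zero in the surface-mount limit.

The observer (20) shows that the threshold can be attained. We have not tested it in simulation or experiment, nor studied its sensitivity to noise. The following questions remain open.

- How does the constant $\rho$ in (22) decay as $\Theta'$ approaches $\Theta(\kappa)$?
- Can an observer without an online minimization attain the same threshold?
- How do the two bounds change with magnetic saturation, or when a mechanical model is known?
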